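\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\elsa}{\textsc{elsa}}
\newcommand{\colsa}{\textsc{colsa}}
\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cI}{\mathcal I}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\us}{\underline s}
\title{\Large\bf Exact and efficient collaborative inference in the Cox
proportional hazards model for distributed data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Hospitals in a multicenter survival study are often unable to pool their
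records, so hazard ratios must be inferred from summaries. Hu, Shi and Song
(2024) showed that one pass through the sites yields an asymptotically normal
and semiparametrically efficient estimator, provided that the baseline hazard
is smooth and the first site holds a fixed share of the $N$ subjects. We show
that the normal law can be made exact with no loss of efficiency. From count
tables accumulated in one pass, we construct an efficient estimator and a
randomized pivot that is standard normal at every sample size, for every
baseline hazard and under all conditionally independent censoring. The
resulting confidence region has exactly its nominal coverage and is
asymptotically the Wald ellipsoid of the centralized analysis. We also
determine which networks allow this. With site sizes $n_k$ and messages of
finite length, an exact and efficient pivot exists if and only if
$\sum_k n_k(n_k-1)/\sqrt N\to\infty$, however many rounds of communication are
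permitted. Thus one site much larger than $N^{1/4}$ suffices even if every
other site has one subject, and the exponent $1/4$ is sharp. In the setting of
Hu, Shi and Song the messages have polylogarithmic length, and the pooled
tables can be made differentially private while exactness and efficiency are
retained.
\end{abstract}

\section{Introduction}

Combining time-to-event data from several clinical centers is most valuable
when each center observes few events. This is also when large-sample
approximations are most in doubt, and an analyst who cannot see the records
has little means of checking them. In this paper we ask whether inference in
the proportional hazards model \citep{cox} can be exact in finite samples,
fully efficient in large samples, and based only on summaries that travel once
through the sites.

Distributed versions of the partial likelihood \citep{lu,duan} exchange
statistics indexed by the event times, from which individual records can
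sometimes be recovered. \citet{wu} avoid global risk sets through a piecewise
constant baseline hazard. The closest work to ours is the \colsa\ method of
\citet{hss}, which expands the log baseline hazard in Bernstein polynomials
and renews the estimate site by site. Their Theorem~2 states that
$\sqrt N(\tilde\beta-\beta_0)$ is asymptotically normal with the
semiparametrically efficient covariance. It assumes a log baseline hazard with
a Lipschitz derivative, a truncation time, a first site of size comparable to
$N$, and a polynomial degree tied to a power of $N$. A later version for data
streams adapts the degree as the data accumulate and has the same normal limit
\citep{icml}. Under federated differential privacy, \citet{hy} obtain minimax
rates up to logarithmic factors. None of these results gives the coverage of a
confidence region at a given sample size.

Exact inference in the Cox model is difficult even with centralized data,
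because the law of the score depends on the unknown censoring. Permutation
tests of no effect are exact under equal censoring and are justified
asymptotically otherwise \citep{neuhaus}. Methods taken from exact logistic
regression are not exact in general for survival data \citep{samuelsen}.
Likelihood ratio martingales guarantee the level but are conservative at a
fixed sample size \citep{terschure}. For a bounded mean, \citet{rw} give
intervals that are conservative in finite samples and asymptotically
efficient. Their approach could be applied to independent Cox scores, but it
yields an inequality for the coverage and not an equality. We know of no
earlier exact and efficient pivot for the Cox model under arbitrary
conditionally independent censoring, even for a single site.

We propose such a pivot and call the procedure \emph{Exact Linked Survival
Analysis} (\elsa). It strengthens the theorem of \citet{hss} in three ways.
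First, the efficient normal limit is obtained for arbitrary site sizes, with no
smoothness of the hazard and no truncation of follow-up. Second, the
standardized estimator is within $o_p(1)$ of a pivot whose law is exactly
$\cN(0,I_r)$, as soon as the number of ordered within-site pairs,
\[
 M=\sum_{k=1}^K n_k(n_k-1),
\]
satisfies $M/\sqrt N\to\infty$. Third, this condition is necessary for every
protocol with messages of finite length. The reason is that an exact test must
respond to the order of an event and a censoring that occur almost
simultaneously. Finite messages cannot convey that order across sites. We turn
this into an inequality: the power function of an exact test has slope at most
$2M$, whereas efficiency requires a slope of order $\sqrt N$.

Several ingredients are borrowed. Our estimating function is a weighted partial
likelihood score \citep{sasieni} written as a U-statistic \citep{hoeffding}.
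The covariate code is a Poisson estimator of an exponential, as in
\citet{beskos}. The martingale that tracks a Gaussian density comes from the
hedging proof of the central limit theorem \citep{sv}, run on the realized
quadratic variation as in \citet{bick}. Related betting strategies give
intervals for bounded means \citep{vo}. The lower bound uses the rectangle
property of communication protocols \citep{kn}, and the privacy statement uses
amplification by shuffling \citep{fmt}. Our contributions are the exact pivot,
the bounded correction that removes the effect of coarsening with very few
within-site pairs, and the matching slope inequality.

Section~\ref{sec:method} describes \elsa. Section~\ref{sec:theory} states its
properties and the lower bound, and Section~\ref{sec:disc} discusses
limitations. All proofs are in the Appendix.

\section{Methodology}\label{sec:method}

\subsection{Problem set-up and a pairwise estimating function}

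Site $k\in\{1,\dots,K\}$ holds $n_k\ge1$ records, and the site sizes are
public. A record is $O=(X,Y,\Delta)$, where $Y=\min(T,C)$ and
$\Delta=1(T\le C)$. As in \citet{hss}, the $N=\sum_kn_k$ records are
independent and identically distributed, the covariates are bounded, and the
parameter set is compact. We take $X\in[0,1]^r$ and
$\beta_0\in\cB=[-b,b]^r$, with $b\ge1$ known. Given $(X,C)$, the event time
$T$ has hazard
\[
 \lambda_0(t)\exp(X^\T\beta_0).
\]
We take $C\in[0,1]$. This does not truncate follow-up, because a fixed smooth
increasing map of $[0,\infty]$ onto $[0,1]$ preserves proportional hazards. By
\emph{the model} we mean all these laws, with the hazard $\lambda_0$ and the
joint law of $(X,C)$ unrestricted.

Write $\Lambda_0(t)=\int_0^t\lambda_0$ and
$s(t)=E\{1(Y\ge t)e^{X^\T\beta_0}\}$. The measure
$F(dt)=s(t)\,d\Lambda_0(t)$ equals $P(\Delta=1,Y\in dt)$. Let $E_t$ and
$\Var_t$ refer to the law of $X$ after reweighting by
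$1(Y\ge t)e^{X^\T\beta_0}/s(t)$, and put $\bar x(t)=E_tX$. With the counting
process martingale
$\mathbb M(t)=\Delta1(Y\le t)-e^{X^\T\beta_0}\Lambda_0(t\wedge Y)$, the
efficient score and information are
\[
 \ell^*(O)=\int\{X-\bar x(t)\}\,d\mathbb M(t),\qquad
 \cI=E(\ell^*\ell^{*\T})=\int\Var_t(X)\,F(dt).
\]

For a bounded weight function $w\ge0$ and two records, define
\[
 h^w_\beta(O,O')=\Delta\,w(Y)\,1(Y'\ge Y)\,(X-X')\,e^{X'^\T\beta}.
\]
Put $v=ws$. Conditioning on the first event time gives
\begin{equation}\label{eq:psi}
 Eh^w_\beta=\Psi_v(\beta):=
 \int v(t)\,E_t\{(X-X')e^{X'^\T(\beta-\beta_0)}\}\,F(dt),
\end{equation}
where $X$ and $X'$ are independent under $E_t$. Hence $Eh^w_{\beta_0}=0$ for
every weight and every law in the model. The weight affects only efficiency,
and the efficient choice is $w=1/s$.

\subsection{Using count tables to summarize the sites}

Let $\omega=\omega_N\ge2$ be an integer with $\omega=O(\log N)$ that tends to
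infinity, as slowly as desired. Put $L=\omega+\lceil2b\rceil$. The number $J$
of time bins is specified below. Each record is replaced by a \emph{code}
$(j,\Delta,\tilde X,\nu)$, where $j=\lfloor JY\rfloor$ is its bin and
$\tilde X=\lfloor LX\rfloor/L$. To obtain the multi-index $\nu$, draw $r$
independent Poisson$(1)$ coordinates. Keep the result with probability
$\{L(X-\tilde X)\}^\nu$, and otherwise reset it to zero. Here
$u^\nu=\prod_au_a^{\nu_a}$. The code determines the function
\[
 g(\beta)=e^{\tilde X^\T\beta}\{1+e^r\,1(\nu\ne0)\,(\beta/L)^\nu\},
\]
which is unbiased for $e^{X^\T\beta}$ at every $\beta$
(Lemma~\ref{lem:code}). For two subjects and bin weights $w_j$, let
$d_\beta=\nabla g(0)\,g'(\beta)-\nabla g'(\beta)$, where primes mark the
second subject, and let
\[
 h^+_\beta=\Delta\,w_j\,1(j'>j)\,d_\beta,\qquad
 h^=_\beta=\Delta\,w_j\,1(j'=j,\ Y'\ge Y)\,d_\beta .
\]
Their sum is unbiased for $h^w_\beta$ with $w(t)=w_{\lfloor Jt\rfloor}$. The
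term $h^+$ can be computed from any two codes. The term $h^=$ needs the order
of two times in one bin, so we evaluate it only for subjects at the same site.
There are two ways of collecting this information.

\emph{Paired scheme.} This is used when $\limsup K/N<1$, which holds in
particular when $n_1$ is comparable to $N$. Take $J=\omega$. Without looking at
the data, each site divides its subjects into pairs, leaving at most one
single. The report of a single is its code. The report of a pair consists of
its two codes and, if the bins agree, the order of the two times. The site adds
its reports to two running frequency tables, one for pairs and one for singles,
and passes them on.

Suppose there are $N_2$ pairs and $N_1$ singles in all. The analyst lists the
reports of each final table in uniformly random order and forms
$\lfloor N/\omega\rfloor$ blocks. Each block has
$m_2=\lfloor\omega N_2/N\rfloor$ pairs and $m_1=\lfloor\omega N_1/N\rfloor$
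singles, hence $m=2m_2+m_1$ subjects. The subjects in the first
$\lceil\sqrt N\rceil$ blocks are the \emph{pilot}, and $B$ blocks remain.

\emph{Sparse scheme.} This applies to any site sizes. Take
$J=\lceil\omega^3\sqrt N\rceil$. Go through the sites with $n_k\ge2$ and
designate \emph{calibration subjects} one at a time, without looking at the
data. Stop when they form at least $\omega\sqrt N$ ordered within-site pairs or
when these sites are exhausted. Let $\cE$ be the set of such pairs and
$M_0=|\cE|$. Both $M_0$ and the number of calibration subjects are
$O(\omega\sqrt N)$.

The codes of all other subjects are added to a running frequency table. For
each bin that contains at least two of its calibration subjects, a site also
reports its label, the bin and their number. If that number is two or three, it
adds their codes and the order of their times. The analyst lists the table in
uniformly random order, takes $\lceil\omega^2\sqrt N\rceil$ codes as the pilot,
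and divides the rest into as many blocks of size $m=\omega$ as possible, say
$B$.

In both schemes the random listing is equivalent to permuting the underlying
pairs and singles independently of their data. The pilot, the blocks and the
calibration subjects are therefore independent samples. Also $mB/N\to1$. In the
paired scheme $m/m_2=O(1)$, because $2N_2\ge N-K$.

\subsection{Hazard ratios estimator}

Let $n_0$ be the pilot size. Let $\check\beta\in\cB$ minimize the norm of the
average of $h^+_\beta$, with unit weights, over all ordered pairs of distinct
pilot subjects. Let $\hat F_j$ be the fraction of the pilot with an event in
bin $j$. Define
\[
 \hat s_j=\frac1{n_0}\sum_{i\in\text{pilot}}1(j_i\ge j)
 e^{\tilde X_i^\T\check\beta},\qquad
 \us=\omega^{-1/8}+\max_j\hat F_j^{1/4},\qquad
 w_j=\frac1{\max(\hat s_j,\us)} .
\]
In the sparse scheme, reset $w_j=0$ for every bin that contains a pilot
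subject, and call the other bins \emph{retained}. This step discards bins of
large probability, such as those containing atoms of the censoring law.

Let $\hat V_j$ be the covariance of $\tilde X$ among pilot subjects with
$j_i\ge j$, weighted by $e^{\tilde X^\T\check\beta}$, and zero if there are
none. Put $A=(\sum_j\hat F_j\hat V_j+\omega^{-1/4}I_r)^{-1/2}$. For block $l$,
let $U_l(\beta)$ be the average of $h^+_\beta$ over its $m(m-1)$ ordered pairs
of subjects. In the paired scheme, let $U_l^=(\beta)$ be the average of
$h^=_\beta$ over its $m_2$ reported pairs. In the sparse scheme, put $U_l^==0$.
Set
\[
 \xi_l(\beta)=(m/B)^{1/2}A\{U_l(\beta)+U_l^=(\beta)\},\qquad
 S_l=\sum_{l'\le l}\xi_{l'},\qquad Q_l=\sum_{l'\le l}\xi_{l'}\xi_{l'}^\T .
\]
The \elsa\ estimator $\tilde\beta$ minimizes $|S_B(\beta)|$ over $\cB$.

\subsection{Exact pivot and confidence region}\label{sec:pivot}

We first define a multiplier $\bar\chi\in[0,1]$ and a correction
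$\zeta(\beta)$. In the paired scheme, $\bar\chi=1$ and $\zeta=0$. In the sparse
scheme, say that a pair in $\cE$ \emph{collides} if its members lie in the same
retained bin. Let $\chi_{ii'}$ be the indicator that no pair in $\cE$ disjoint
from $\{i,i'\}$ collides, and put
\begin{equation}\label{eq:zeta}
 \bar\chi=\frac1{M_0}\sum_{(i,i')\in\cE}\chi_{ii'},\qquad
 \zeta(\beta)=\Bigl(\frac mB\Bigr)^{1/2}\frac A{M_0}
 \sum_{(i,i')\in\cE}\chi_{ii'}\,h^=_\beta(i,i').
\end{equation}
Both are zero if $M_0=0$.

The second sum has at most six nonzero terms. Indeed, a nonzero term comes from
a colliding pair that meets every other colliding pair. In that case only one
group of calibration subjects shares a site and a retained bin, and the group
has at most three members. This also shows that the reports suffice to compute
\eqref{eq:zeta}. Since $w_j\le\omega^{1/8}$ and $|A|\le\omega^{1/8}$, for all
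data and all $\beta\in\cB$ we have
\begin{equation}\label{eq:kappa}
 \max\{|\xi_l|,\ B|\zeta|\}\le
 \kappa:=C_0\,\omega^{1/4}\{(m/B)^{1/2}+(mB)^{1/2}/M_0\}.
\end{equation}
Here $C_0$ depends only on $(r,b)$, and the last term is omitted in the paired
scheme or when $M_0=0$.

Fix $\beta$ and let $\sigma=\min\{1,\kappa^{1/(2r+6)}\}$. Let $\tau$ be the
first $l\ge0$ for which $l=B$ or the largest eigenvalue of $Q_l$ exceeds
$1-\sigma^2-\kappa^2$. Then $I_r-Q_l\succeq\sigma^2I_r$ for $l\le\tau$. For
these $l$, let $\phi_l$ be the density of $\cN(S_l,I_r-Q_l)$, so that $\phi_0$
is standard normal. Define
\begin{equation}\label{eq:D}
 D(z)=-\sum_{l=1}^{\tau}\nabla\phi_{l-1}(z)^\T(\bar\chi\,\xi_l+\zeta).
\end{equation}
Two properties of $D$ drive the construction. At $\beta=\beta_0$ its
expectation is exactly zero. Moreover, by Lemma~\ref{lem:track}, for all data
\begin{equation}\label{eq:track}
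 \sup_z|D(z)-\bar\chi\{\phi_\tau(z)-\phi_0(z)\}|\le
 \kappa^*:=C_1\sigma^{-r-3}\kappa,
\end{equation}
where $C_1$ depends only on $r$. When $\bar\chi=1$, the function $\phi_0+D$ is
thus close to the concentrated density $\phi_\tau$, and yet it averages to
$\phi_0$. It remains to shrink $D$ slightly so that the result is nonnegative.

Let $G\sim\cN(0,I_r)$, let $\cD$ be the centered ball of radius
$R=\{\log(e+1/\kappa)\}^{1/4}$, and put
\[
 \gamma=\min\Bigl\{\min_{\cD}\phi_0,\
 \frac{P(G\notin\cD)}{\operatorname{vol}\cD}\Bigr\},\qquad
 \eta=\frac{\kappa^*}{\kappa^*+\gamma},\qquad
 \vartheta=(1-\eta)\bar\chi,\qquad
 \pi_\beta=\phi_0+(1-\eta)D .
\]
By \eqref{eq:track}, $\pi_\beta-\vartheta\phi_\tau$ differs from
$(1-\vartheta)\phi_0$ by at most
$(1-\eta)\kappa^*=\eta\gamma\le(1-\vartheta)\gamma$. Hence
$(\pi_\beta-\vartheta\phi_\tau)/(1-\vartheta)$ is nonnegative on $\cD$ and has
integral at most one there.

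The pivot $Z(\beta)$ is drawn as follows. The auxiliary random numbers are
independent of the data and are the same for all $\beta$.
\begin{enumerate}
\item With probability $\vartheta$, take
 $Z^\circ(\beta)=S_\tau+(I_r-Q_\tau)^{1/2}G$.
\item Otherwise draw from the density
 $(\pi_\beta-\vartheta\phi_\tau)/(1-\vartheta)$ on $\cD$, placing the missing
 mass at a point outside $\cD$.
\item If the result lies outside $\cD$, replace it by an independent standard
 normal vector conditioned to lie outside $\cD$.
\end{enumerate}
The conditional density of $Z(\beta)$ on $\cD$ is then $\pi_\beta$. If the
sample is too small to form a pilot and a block with $m\ge2$ (and $m_2\ge1$ in
the paired scheme), put $\tilde\beta=0$ and $Z(\beta)=G$. With $c_\alpha$ the
$1-\alpha$ quantile of $\chi^2_r$, the confidence region is
\[
 \cC=\{\beta\in\cB:\ |Z(\beta)|^2\le c_\alpha\}.
\]

\section{Finite-sample and Large-sample Properties}\label{sec:theory}

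Limits are taken as $N\to\infty$ under a fixed law in the model. The number of
sites and their sizes may vary with $N$. The following condition is needed only
for statements about efficiency.

\begin{assumption}[Regularity Conditions]\label{a:reg}
The parameter $\beta_0$ is interior to $\cB$, and $\cI$ is nonsingular.
\end{assumption}

\begin{theorem}\label{thm:eff}
Suppose Assumption~\ref{a:reg} holds. Use the paired scheme with
$\limsup K/N<1$, or the sparse scheme with arbitrary site sizes. Then
\[
 \sqrt N(\tilde\beta-\beta_0)=\cI^{-1}N^{-1/2}\sum_{i=1}^N\ell^*(O_i)+o_p(1)
 \ \xrightarrow{d}\ \cN(0,\cI^{-1}).
\]
With probability tending to one, every message has $(\log N)^{O(1)}$ bits in
the paired scheme and $\sqrt N(\log N)^{O(1)}$ bits in the sparse scheme.
\end{theorem}

Our main result replaces the normal limit by an identity.

\begin{theorem}\label{thm:exact}
\textup{(a)} In either scheme, for every $N$, all site sizes and every law in
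the model,
\[
 Z(\beta_0)\sim\cN(0,I_r),\qquad\text{and hence}\qquad
 P(\beta_0\in\cC)=1-\alpha .
\]
\textup{(b)} Suppose Assumption~\ref{a:reg} holds. Use the paired scheme with
$\limsup K/N<1$, or the sparse scheme with $\omega\le M/\sqrt N$ for large $N$.
Then for every $c>0$,
\[
 \sup_{|\beta-\beta_0|\le c/\sqrt N}
 \bigl|Z(\beta)-\sqrt N\,\cI^{1/2}(\tilde\beta-\beta)\bigr|=o_p(1).
\]
Further, let
$\mathcal W(t)=\{\beta:N(\beta-\tilde\beta)^\T\cI(\beta-\tilde\beta)\le
tc_\alpha\}$. For every $\epsilon\in(0,1)$, with probability tending to one,
$\mathcal W(1-\epsilon)\subset\cC\subset\mathcal W(1+\epsilon)$.
\end{theorem}

For the converse, a \emph{finite-message protocol} is any procedure in which
the sites exchange bits, in any order and for any number of rounds, and which
halts with probability one on every data set. Private and shared random numbers
are allowed, and there is no bound on the number of bits. The output may be
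computed by any one party from the transcript and its own data. Both schemes
above are of this kind, and so is \colsa\ when its messages are sent to any
finite precision.

\begin{theorem}\label{thm:lower}
Suppose a test computed by a finite-message protocol rejects with probability
exactly $\alpha$ under every law in the model with coefficient $\beta_0$. Fix a
bounded baseline hazard and a law of $(X,C)$, and let $\Pi(\beta)$ be the
rejection probability under coefficient $\beta$. Then, for every $N$,
\[
 \max_{1\le a\le r}\Bigl|\frac{\partial\Pi}{\partial\beta_a}(\beta_0)\Bigr|
 \le 2M\,P_{\beta_0}(\Delta=1).
\]
\end{theorem}

Call a pivot \emph{exact} if it satisfies Theorem~\ref{thm:exact}(a). Call it
\emph{efficient} if, under every law satisfying Assumption~\ref{a:reg},
\[
 Z(\beta_0)=\Xi_N+o_p(1),\qquad
 \Xi_N:=\cI^{-1/2}N^{-1/2}\sum_{i=1}^N\ell^*(O_i).
\]

\begin{corollary}\label{cor:iff}
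For a given sequence of site sizes, an exact and efficient pivot can be
computed by finite-message protocols if and only if $M/\sqrt N\to\infty$. When
this holds, one pass through the sites in any order suffices.
\end{corollary}

For example, if all sites except the first have one subject, the condition is
$n_1/N^{1/4}\to\infty$. If all sites have one or two subjects, the number with
two must be of larger order than $\sqrt N$.

The paired scheme also admits a formal privacy guarantee. An output is
$(\varepsilon,\delta)$-differentially private if changing one record changes
the probability $p$ of any event to at most $e^\varepsilon p+\delta$. For each
type of report, let $q_0$ be the law under which the multi-indices have
independent Poisson$(1)$ coordinates and the remaining, finitely valued, part
is independent and uniform. In the \emph{private paired scheme}, each report is
replaced with probability $1/\omega$ by a draw from $q_0$, and singles are not
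reported if $m_1=0$. The pilot is used as before. Each summand $u$ of $U_l$ and
$U_l^=$ depends on one or two reports. In each of these arguments the analyst
applies the map
\begin{equation}\label{eq:debias}
 u\longmapsto\Bigl(u-\omega^{-1}\!\int u\,dq_0\Bigr)\Big/(1-\omega^{-1}),
\end{equation}
and $C_0$ is multiplied by nine.

\begin{theorem}\label{thm:private}
Theorems~\ref{thm:eff} and~\ref{thm:exact} hold for the private paired scheme.
If $\limsup K/N<1$, then for large $N$ its final tables are
$(\varepsilon_N,N^{-2})$-differentially private with
$\varepsilon_N=O\{\omega^{r+2}(\log N/N)^{1/2}\}$.
\end{theorem}

This guarantee concerns what the analyst receives. The running tables can be
hidden from any single site by the classical secure-sum device: the analyst
starts each cell at an independent uniform number modulo $N+1$ and subtracts it
at the end. It suffices to mask the cells whose multi-indices have coordinates
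at most $\log N$, since the others are empty with probability tending to one.
This trust model differs from those of \citet{hy} and \citet{cl}, in which each
site's own messages must be private.

\section{Discussion}\label{sec:disc}

In the setting of \citet{hss}, the efficiency of a centralized Cox analysis is
compatible with exact coverage, one pass and short messages, and no smoothness
of the baseline hazard is needed. The requirement of a dominant first site is
replaced by a necessary and sufficient condition on the number of within-site
pairs. Efficient point estimation needs no condition on the sites at all.

The results have limitations. They concern a new procedure and do not assert
that the \colsa\ Wald region is exact. Like classical exact procedures for
discrete data, \elsa\ is randomized. The effect of randomization vanishes in
the limit, but our tuning constants were chosen to simplify the proofs, and at
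moderate sample sizes the region, although exact, may be uninformative. We have
not studied its numerical performance. Exactness holds for the whole vector
$\beta_0$, and projecting $\cC$ gives conservative sets for single
coefficients. We have also kept the assumption that all sites sample one
population.

Theorem~\ref{thm:lower} treats time as continuous and uses equality of the
size. It does not restrict procedures that are only required to be
conservative. Exact and efficient inference for one coefficient, and for sites
with different censoring laws, remain open.

\appendix

\section{Proof of exactness}

Throughout the Appendix, $c$ and $C$ in inequalities denote positive constants
that may change from line to line.

\begin{lemma}\label{lem:code}
All derivatives of $g(\beta)-e^{X^\T\beta}$ of order at most $r+2$ are bounded
on $\cB$ by $C/L$, where $C$ depends only on $(r,b)$. Moreover
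$E\{g(\beta)\mid O\}=e^{X^\T\beta}$. For two independently coded subjects and
fixed bin weights,
$E(h^+_\beta+h^=_\beta\mid O,O')=h^w_\beta(O,O')$.
\end{lemma}

\begin{proof}
Let $|\nu|=\sum_a\nu_a\ge1$. Since $1\le b\le L/2$, a derivative of
$(\beta/L)^\nu$ of order at most $r+2$ is bounded on $\cB$ by
\[
 |\nu|^{r+2}(b/L)^{|\nu|}\le|\nu|^{r+2}2^{1-|\nu|}b/L\le C/L .
\]
Together with $|X-\tilde X|\le\sqrt r/L$, this gives the first claim. Put
$u=L(X-\tilde X)$. A given $\nu\ne0$ has probability $e^{-r}u^\nu/\nu!$, so
\[
 E\{g(\beta)\mid O\}
 =e^{\tilde X^\T\beta}\sum_\nu\frac{u^\nu(\beta/L)^\nu}{\nu!}=e^{X^\T\beta}.
\]
The derivative bounds allow differentiation under the expectation. By
independence of the codes, $E(d_\beta\mid O,O')=(X-X')e^{X'^\T\beta}$. Finally,
$1(j'>j)+1(j'=j,Y'\ge Y)=1(Y'\ge Y)$.
\end{proof}

\begin{lemma}\label{lem:track}
Inequality \eqref{eq:track} holds for all data and all $\beta\in\cB$.
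\end{lemma}

\begin{proof}
For $l\le\tau$, Fourier inversion gives
\[
 \phi_l(z)=(2\pi)^{-r}\int
 \exp\{\mathrm iu^\T(z-S_l)-u^\T(I_r-Q_l)u/2\}\,du .
\]
Put $y=u^\T\xi_l$. The integrand for $\phi_l$ is that for $\phi_{l-1}$ times
$e^{-\mathrm iy+y^2/2}$. The integrand for $\xi_l^\T\nabla\phi_{l-1}$ is that
for $\phi_{l-1}$ times $\mathrm iy$. The function
$e^{-\mathrm iy}-(1-\mathrm iy)e^{-y^2/2}$ is bounded, and its Taylor expansion
at zero begins with a cubic term, so its modulus is at most $C|y|^3$. Since
$I_r-Q_l\succeq\sigma^2I_r$,
\[
 |\phi_l-\phi_{l-1}+\xi_l^\T\nabla\phi_{l-1}|
 \le C|\xi_l|^3\int|u|^3e^{-\sigma^2|u|^2/2}\,du
 \le C\sigma^{-r-3}|\xi_l|^3 .
\]
Sum over $l\le\tau$ and use
$\sum_{l\le\tau}|\xi_l|^3\le\kappa\tr Q_\tau\le r\kappa$. The same integral
formula gives $|\nabla\phi_{l-1}|\le C\sigma^{-r-1}$. The terms of
\eqref{eq:D} containing $\zeta$ therefore contribute at most
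$C\sigma^{-r-1}B|\zeta|\le C\sigma^{-r-3}\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(a)]
Take $\beta=\beta_0$ and condition on the pilot. This fixes $A$, the weights
and the retained bins. The $\xi_l$ are independent with a common mean $\mu$,
and they are independent of $(\bar\chi,\zeta)$. By Lemma~\ref{lem:code} and
\eqref{eq:psi}, $Eh^+_{\beta_0}=-Eh^=_{\beta_0}$.

In the paired scheme this gives $\mu=0$, and $\zeta=0$ by definition. In the
sparse scheme $\mu=-(m/B)^{1/2}AEh^=_{\beta_0}$. There $\chi_{ii'}$ depends
only on subjects other than $i$ and $i'$, so it is independent of
$h^=_{\beta_0}(i,i')$, and $E\zeta=-\mu E\bar\chi$. In both schemes,
\[
 \mu E\bar\chi+E\zeta=0 .
\]

The vector $H_l(z)=-1(l\le\tau)\nabla\phi_{l-1}(z)$ is a bounded function of
$\xi_1,\dots,\xi_{l-1}$. It is independent of $(\xi_l,\bar\chi,\zeta)$. Hence
\[
 ED(z)=\sum_{l=1}^B\{EH_l(z)\}^\T(\mu E\bar\chi+E\zeta)=0 .
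\]
Since $\eta$ and $\cD$ are not random, $Z(\beta_0)$ has density
$E\pi_{\beta_0}=\phi_0$ on $\cD$. It therefore falls outside $\cD$ with
probability $P(G\notin\cD)$. By Step~3 of the construction, its conditional law
there is that of $G$. Thus $Z(\beta_0)\sim\cN(0,I_r)$.
\end{proof}

\section{Proofs of efficiency}

Let $\|\cdot\|$ be the norm of the Sobolev space $\mathbb H$ of
$\mathbb R^r$-valued functions on $\cB$ with $r+1$ square integrable
derivatives. This is a Hilbert space, and its norm dominates a multiple of the
$C^1(\cB)$ norm. We regard kernels as random elements of $\mathbb H$.

We use two standard facts about the average $U$ of a kernel $h$ over the
ordered pairs of $m$ independent subjects. First,
\begin{equation}\label{eq:uvar}
 E\|U-EU\|^2\le E\|h\|^2/\lfloor m/2\rfloor,
\end{equation}
because $U$ is an average of means over disjoint pairs. Second, with
$h_1(o)=Eh(o,O)$ and $h_2(o)=Eh(O,o)$, Hoeffding's decomposition gives
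\begin{equation}\label{eq:hoeff}
 E\Bigl\|U-EU-\frac1m\sum_i\{h_1(O_i)+h_2(O_i)-2Eh\}\Bigr\|^2
 \le\frac{2E\|h\|^2}{m(m-1)} .
\end{equation}
We also need an identification bound. With $u=\beta-\beta_0$, symmetrizing
\eqref{eq:psi} in $X$ and $X'$ gives
\begin{equation}\label{eq:ident}
 -u^\T\Psi_v(\beta)
 =\tfrac12\int v\,E_t\{u^\T(X-X')(e^{u^\T X}-e^{u^\T X'})\}\,dF
 \ge c\int v\,\Var_t(u^\T X)\,dF .
\end{equation}
Under Assumption~\ref{a:reg}, it follows that
$|\Psi_v(\beta)|\ge c|\beta-\beta_0|$ on $\cB$ for $v=1$ and for $v=s$, since
$s>0$ almost everywhere for $F$. The Jacobian of $\Psi_1$ at $\beta_0$ is
$-\cI$.

Let $p_j$ be the probability of bin $j$ and $F_j$ its $F$-measure. As $F$ is
finite and absolutely continuous, $\max_jF_j\to0$. For two independent
subjects,
\begin{equation}\label{eq:tie}
 P(\Delta=1,\ j=j')=\sum_jF_jp_j\le\max_jF_j .
\end{equation}

\begin{lemma}\label{lem:pilot}
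Let $v(t)=w_{\lfloor Jt\rfloor}s(t)$. Under the conditions of
Theorem~\ref{thm:eff}, $\sup_tv(t)\le1+o_p(1)$, and in probability
\[
 A\to\cI^{-1/2},\qquad \us^{-2}\max_jF_j\to0,\qquad\int|v-1|\,dF\to0 .
\]
In the sparse scheme,
$\omega\sqrt N\sum_{j\text{ retained}}p_j^2\to0$ in probability as well.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:code}, \eqref{eq:uvar} and \eqref{eq:tie}, the pilot average
defining $\check\beta$ converges to $\Psi_s$ in $\mathbb H$, in probability. By
\eqref{eq:ident}, $\check\beta\to\beta_0$.

The classes $\{1(Y\ge t)e^{X^\T\beta_0}\}_t$ and $\{\Delta1(Y\ge t)\}_t$ are
Donsker, and $\tilde X^\T\check\beta-X^\T\beta_0=o_p(1)$ uniformly over
subjects. So, uniformly in $j$,
\begin{equation}\label{eq:pilot}
 \hat s_j=\{1+o_p(1)\}\{s(j/J)+O_p(n_0^{-1/2})\},\qquad
 \hat F_j=F_j+O_p(n_0^{-1/2}).
\end{equation}
Here $n_0^{-1/2}=o(\omega^{-1/2})$, while $\us^4\ge\omega^{-1/2}$ and
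$\us^4\ge\max_j\hat F_j$. It follows that $\us\to0$, that
$\max_jF_j=O_p(\us^4)$, and that
\[
 \max(\hat s_j,\us)=\{1+o_p(1)\}\max\{s(j/J),\us\}
\]
uniformly in $j$. The function $s$ is nonincreasing and left continuous.
Therefore $\sup v\le1+o_p(1)$, and dominated convergence gives
$\int|v-1|\,dF\to0$ before any bin is discarded. The bins discarded in the
sparse scheme have total length at most $n_0/J\to0$, so their $F$-measure
tends to zero.

The matrices $\hat V_j$ are bounded. For each $\epsilon>0$, the
Glivenko--Cantelli theorem gives $\hat V_j-\Var_{j/J}(X)\to0$ uniformly over
bins with $s(j/J)\ge\epsilon$. Also
$\Var_{\lfloor Jt\rfloor/J}(X)\to\Var_t(X)$ whenever $s(t)>0$, and
$F\{s<\epsilon\}\to0$ as $\epsilon\to0$. The law of large numbers and dominated
convergence now give $\sum_j\hat F_j\hat V_j\to\cI$.

Finally, in the sparse scheme,
\[
 E\sum_{j\text{ retained}}p_j^2=\sum_jp_j^2(1-p_j)^{n_0}\le\frac1{n_0}
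 \le\frac1{\omega^2\sqrt N}.\qedhere
\]
\end{proof}

There is a deterministic sequence tending to zero that bounds all the errors in
Lemma~\ref{lem:pilot} with probability tending to one. In the rest of this
section we condition on a pilot satisfying these bounds. All estimates are
uniform over such pilots. Put
\[
 \mu(\beta)=E\xi_l(\beta),\qquad
 \xi_l^*=(mB)^{-1/2}\cI^{-1/2}\sum_{i\in\text{block }l}\ell^*(O_i).
\]

\begin{lemma}\label{lem:block}
Under the conditions of Theorem~\ref{thm:eff}:
\begin{enumerate}
\item[(i)] $E\|\xi_l-\mu\|^2=O(1/B)$ and
 $E|\xi_l(\beta_0)-\mu(\beta_0)-\xi_l^*|^2=o(1/B)$;
\item[(ii)] $B\mu(\beta_0+u/\sqrt N)\to-\cI^{1/2}u$, uniformly for bounded $u$;
\item[(iii)] $B|\mu(\beta)|\ge c\sqrt N|\beta-\beta_0|-o(1)$, uniformly on
 $\cB$.
\end{enumerate}
\end{lemma}

\begin{proof}
Lemmas~\ref{lem:code} and~\ref{lem:pilot} and \eqref{eq:tie} give
\begin{equation}\label{eq:close}
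 E\|h^+-h^w\|^2+E\|h^=\|^2\le C\us^{-2}\bigl(L^{-2}+\max_jF_j\bigr)\to0 .
\end{equation}
By \eqref{eq:uvar}, and since $m/m_2=O(1)$ in the paired scheme, replacing
$U_l+U_l^=$ by the U-statistic with kernel $h^w$ changes $\xi_l-\mu$ by a term
with second moment $o(1/B)$. As $\|h^w\|\le C\omega^{1/8}$ and $m\sim\omega$,
the remainder in \eqref{eq:hoeff} also contributes $o(1/B)$.

The two projections of $h^w$ at $o=(x,y,\delta)$ are
\[
 h_1(o)=\delta\,v(y)\,E_y\{(x-X)e^{X^\T(\beta-\beta_0)}\},\qquad
 h_2(o)=e^{x^\T\beta}\int_0^yv(t)\{\bar x(t)-x\}\,d\Lambda_0(t).
\]
Their norms are at most $C\{1+\Lambda_0(y)\}$. The variable
$e^{X^\T\beta_0}\Lambda_0(Y)$ is stochastically no larger than a standard
exponential, so $\Lambda_0(Y)$ has all moments. This proves the first part of
(i). At $\beta_0$ we have $h_1+h_2=\int v(X-\bar x)\,d\mathbb M$. By the
martingale isometry, its mean squared distance from $\ell^*$ is at most
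$r\int(v-1)^2dF\to0$. With $A\to\cI^{-1/2}$, this proves the second part.

Write $B\mu=(mB)^{1/2}A\bar\Psi$, where $\bar\Psi=E(U_l+U_l^=)$. By
\eqref{eq:psi}, \eqref{eq:close} and Lemma~\ref{lem:pilot},
$\|\bar\Psi-\Psi_1\|\to0$. In the paired scheme $\bar\Psi(\beta_0)=0$. In the
sparse scheme,
\[
 |\bar\Psi(\beta_0)|=|Eh^=_{\beta_0}|
 \le C\omega^{1/8}\sum_{j\text{ retained}}p_j^2=o(N^{-1/2}).
\]
Hence $\bar\Psi(\beta)=\Psi_1(\beta)+o(|\beta-\beta_0|)+o(N^{-1/2})$ uniformly
on $\cB$. Claims (ii) and (iii) follow from the properties of $\Psi_1$ recorded
after \eqref{eq:ident}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eff}]
Let $W_l=S_l-l\mu$, a martingale in $\mathbb H$. By Doob's inequality and
Lemma~\ref{lem:block}(i),
\begin{equation}\label{eq:doob}
 \max_{l\le B}\|W_l\|=O_p(1),\qquad
 E\max_{(1-t)B\le l\le B}\|W_B-W_l\|^2\le Ct\quad(0<t<1).
\end{equation}
The blocks contain $N-o(N)$ subjects chosen independently of the data, so
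$W_B(\beta_0)=\Xi_N+o_p(1)$. The Lipschitz constant of $W_B$ is $O_p(1)$.
Lemma~\ref{lem:block}(ii) then gives, uniformly for bounded $u$,
\begin{equation}\label{eq:lin}
 S_B(\beta_0+u/\sqrt N)=\Xi_N-\cI^{1/2}u+o_p(1).
\end{equation}
Since $|S_B(\tilde\beta)|\le|S_B(\beta_0)|=O_p(1)$, Lemma~\ref{lem:block}(iii)
and \eqref{eq:doob} show that $\sqrt N(\tilde\beta-\beta_0)=O_p(1)$. Comparing
with $u=\cI^{-1/2}\Xi_N$ in \eqref{eq:lin} shows that
$S_B(\tilde\beta)=o_p(1)$. Thus
$\sqrt N\cI^{1/2}(\tilde\beta-\beta_0)=\Xi_N+o_p(1)$, as claimed.

The probability that some coordinate of some $\nu$ exceeds $\log N$ is at most
$Nr/\lfloor\log N\rfloor!\to0$. Outside this event there are
$O\{J(L\log N)^r\}$ possible codes, and each count is at most $N$. The
calibration reports describe $O(\omega\sqrt N)$ subjects. This gives the stated
message lengths.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(b)]
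In the sparse scheme $M_0\ge\omega\sqrt N$ for large $N$. So in both schemes
\eqref{eq:kappa} gives $\kappa\to0$. Consequently $\sigma\to0$, $R\to\infty$,
$\kappa^*=C_1\kappa^{1/2}$ and $\gamma\ge e^{-CR^2}=\kappa^{o(1)}$, and
therefore $\eta\to0$. In the sparse scheme, the probability of any collision is
at most $M_0\sum_{j\text{ retained}}p_j^2\to0$. Hence $\vartheta\to1$ in
probability. We may thus assume that Step~1 is used. Then, simultaneously for
all $\beta$, we have $Z(\beta)=Z^\circ(\beta)$ if $|Z^\circ(\beta)|\le R$, and
$|Z(\beta)|>R$ otherwise.

\emph{Local values of $\beta$.} All statements in this paragraph are uniform
over $|\beta-\beta_0|\le c/\sqrt N$. By Lemma~\ref{lem:block},
\[
 \sum_l|\xi_l(\beta)-\xi_l^*|^2\le
 3B|\mu(\beta)|^2+\frac CN\sum_l\|\xi_l-\mu\|^2
 +3\sum_l|\xi_l(\beta_0)-\mu(\beta_0)-\xi_l^*|^2=o_p(1).
\]
We have $E\xi_l^*\xi_l^{*\T}=I_r/B$, and $E|\xi_l^*|^4=O(B^{-2})$ because
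$\ell^*$ has a finite fourth moment. The Kolmogorov and Cauchy--Schwarz
inequalities give
\[
 \max_{l\le B}|Q_l(\beta)-(l/B)I_r|=o_p(1).
\]
By the definition of $\tau$, it follows that $\tau/B\to1$ and $Q_\tau\to I_r$.
By \eqref{eq:doob} and Lemma~\ref{lem:block}(ii),
\[
 S_B-S_\tau=(B-\tau)\mu+W_B-W_\tau=o_p(1).
\]
Thus $Z^\circ(\beta)=S_B(\beta)+o_p(1)$, which is bounded in probability and so
lies in $\cD$ with probability tending to one. The first assertion follows from
\eqref{eq:lin} and Theorem~\ref{thm:eff}.

\emph{Distant values of $\beta$.} Take $N$ so large that $R^2>c_\alpha$ and
$\sigma^2+\kappa^2<1/2$. All statements in this paragraph are uniform over
$\beta\in\cC$. For such $\beta$ we have $|S_\tau|\le c_\alpha^{1/2}+|G|$, so
$\tau|\mu|=O_p(1)$ by \eqref{eq:doob}. If $\tau<B$, then, using
$|\mu|\le\kappa$,
\[
 \tfrac12\le\tr Q_\tau\le2\tau|\mu|^2+2\sum_{l\le\tau}|\xi_l-\mu|^2
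 \le o_p(1)+C\sum_{l\le\tau}\|\xi_l-\mu\|^2 .
\]
Now $E\sum_{l\le tB}\|\xi_l-\mu\|^2\le Ct$. By Markov's inequality, the
probability that some $\beta\in\cC$ has $\tau\le tB$ is at most $Ct+o(1)$.
Hence $B/\tau=O_p(1)$ and $B|\mu|=O_p(1)$. Lemma~\ref{lem:block}(iii) gives
$\sup_{\beta\in\cC}\sqrt N|\beta-\beta_0|=O_p(1)$. The ellipsoids
$\mathcal W(1\pm\epsilon)$ also lie within $O_p(N^{-1/2})$ of $\beta_0$, so the
two inclusions follow from the first assertion.
\end{proof}

\section{Proof of the lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Here $N$ is fixed, and $O(\cdot)$ terms may depend on it. Let
$\varphi\in[0,1]$ be the rejection probability given all records. Let
$\lambda_0$ and $\Gamma$ be the given hazard and law of $(X,C)$. For a bounded
hazard $\lambda$, let $P_\lambda$ be the law of a record under
$(\beta_0,\lambda,\Gamma)$. Let $\varphi_i^\lambda(o)$ be the mean of $\varphi$
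when record $i$ is fixed at $o$ and the others are drawn from $P_\lambda$.
Define $\varphi_{ii'}(o,o')$ in the same way, fixing two records and using
$P_{\lambda_0}$. Put
\[
 f_\lambda=\sum_i(\varphi_i^\lambda-\alpha),\qquad f=f_{\lambda_0},\qquad
 a(t,x)=f(x,t,1)-f(x,t,0).
\]
Fix $x$ and write $\theta=e^{x^\T\beta_0}$.

\emph{Step 1: perturbing the censoring.} Replace $\Gamma$ by
$(1-\epsilon)\Gamma+\epsilon\delta_{(x,t)}$. The rejection probability is a
polynomial in $\epsilon$ that equals $\alpha$ on $[0,1]$. Its derivative at
zero vanishes. That is, for every $t\in[0,1]$ and every bounded $\lambda$,
\begin{equation}\label{eq:cens}
 \int_0^tf_\lambda(x,y,1)\,\theta\lambda(y)e^{-\theta\Lambda(y)}\,dy
 +f_\lambda(x,t,0)\,e^{-\theta\Lambda(t)}=0 .
\end{equation}
Subtracting the identities at $t$ and $t+\rho\le1$ gives
\begin{equation}\label{eq:diff}
\begin{split}
 f_\lambda(x,t,0)={}&\int_t^{t+\rho}f_\lambda(x,y,1)\,\theta\lambda(y)
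 e^{-\theta\{\Lambda(y)-\Lambda(t)\}}\,dy\\
 &+f_\lambda(x,t+\rho,0)\,e^{-\theta\{\Lambda(t+\rho)-\Lambda(t)\}} .
\end{split}
\end{equation}

\emph{Step 2: perturbing the hazard.} Let $\psi$ be a smooth probability
density supported in $(0,1)$, and let
$\psi_{t,\rho}(y)=\rho^{-1}\psi\{(y-t)/\rho\}$. Take
$\lambda=\lambda_0+\epsilon\psi_{t,\rho}$ with $\epsilon\ge0$. At $\epsilon=0$,
the law $P_\lambda$ has a right derivative $P^+-P^-$ in total variation, where
for bounded functions $u$
\begin{align*}
 \int u\,dP^+&=\int\psi_{t,\rho}(y)\,
 E\{1(Y\ge y)e^{X^\T\beta_0}u(X,y,1)\}\,dy,\\
 \int u\,dP^-&=E\Bigl\{u(O)\,e^{X^\T\beta_0}\int_0^Y\psi_{t,\rho}(y)\,dy\Bigr\}.
\end{align*}
Both are positive measures of mass $\int\psi_{t,\rho}s\le s(t)$. The derivative
of $f_\lambda(o)$ is $\sum_{i\ne i'}\int\varphi_{ii'}(o,\cdot)\,d(P^+-P^-)$,
which is bounded uniformly in $o$, $t$ and $\rho$. Differentiating
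\eqref{eq:diff} therefore yields
\begin{equation}\label{eq:key}
 \sum_{i\ne i'}\Upsilon_{ii'}(t,\rho)
 =\theta\Bigl\{\int\psi_{t,\rho}(y)f(x,y,1)\,dy-f(x,t+\rho,0)\Bigr\}+O(\rho),
\end{equation}
where
\[
 \Upsilon_{ii'}(t,\rho)=\int\bigl\{\varphi_{ii'}((x,t,0),o')
 -\varphi_{ii'}((x,t+\rho,0),o')\bigr\}\,(P^+-P^-)(do').
\]
Each term satisfies $|\Upsilon_{ii'}|\le2s(t)$. Fix $t_0<1$ and let
$\rho\to0$. Translation is continuous in $L^1$, so the right side of
\eqref{eq:key} tends to $\theta a(\cdot,x)$ in $L^1[0,t_0]$.

\emph{Step 3: pairs at different sites do not contribute.} Suppose $i$ and $i'$
are at different sites. We show that $\Upsilon_{ii'}\to0$ in $L^1[0,t_0]$. The
part involving $P^-$ is bounded by
\[
 C\,E\bigl|\varphi_{ii'}((x,t,0),O)-\varphi_{ii'}((x,t+\rho,0),O)\bigr|,
\]
which tends to zero in $L^1$ by continuity of translation and dominated
convergence.

For the part involving $P^+$, append the decision to the transcript. Given the
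shared random numbers, the probability of each finite transcript $z$ is a
product over sites of $[0,1]$-valued functions of their own data. Averaging
over the records other than $i$ and $i'$ gives
\[
 \varphi_{ii'}(o,o')=E\sum_{z\text{ rejecting}}q_z(o)q'_z(o'),\qquad
 E\sum_zq_z(o)q'_z(o')=1\quad\text{for all }o,o' .
\]
Here $q_z$ and $q_z'$ take values in $[0,1]$, and $E$ averages over the shared
random numbers. The second identity holds because the protocol halts on every
data set.

Fix $x'$ and $u,u'\in[0,1]$. For each $z$, continuity of translation gives
\[
 q_z(x,t+\rho u,0)\,q'_z(x',t+\rho u',1)\ \longrightarrow\
 q_z(x,t,0)\,q'_z(x',t,1)
\]
in $L^1$ over $t\in[0,t_0]$ and the shared random numbers. The functions on
both sides are nonnegative, and their integrals sum over $z$ to $t_0$. By
Scheff\'e's lemma, the sum over $z$ of the $L^1$ distances tends to zero.
Consequently
\[
 \varphi_{ii'}((x,t+\rho u,0),(x',t+\rho u',1))\ \longrightarrow\
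 \varphi_{ii'}((x,t,0),(x',t,1))\quad\text{in }L^1[0,t_0].
\]
The limit is the same for $u=0$ and $u=1$. The part of $\Upsilon_{ii'}$
involving $P^+$ is bounded by a constant times the absolute difference of these
two expressions, integrated against $\psi(u')\,du'$ and the law of $x'$. It
tends to zero in $L^1$ by dominated convergence.

Only the $M$ ordered within-site pairs remain in \eqref{eq:key}. Hence, for
every $x$,
\begin{equation}\label{eq:abound}
 e^{x^\T\beta_0}|a(t,x)|\le2Ms(t)\quad\text{for almost every }t .
\end{equation}

\emph{Step 4: the slope.} By \eqref{eq:cens}, $f(x,t,0)$ is absolutely
continuous in $t$, vanishes at zero, and has derivative
$-\theta\lambda_0(t)a(t,x)$. Thus $f(O)=\int a(t,X)\,d\mathbb M(t)$. The score
for $\beta$ is $\dot\ell=\int X\,d\mathbb M$. By the martingale isometry,
\[
 \nabla\Pi(\beta_0)=E\{f(O)\dot\ell(O)\}
 =E\int a(t,X)\,X\,1(Y\ge t)\,e^{X^\T\beta_0}\,d\Lambda_0(t).
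\]
Since $X\in[0,1]^r$, \eqref{eq:abound} bounds each coordinate in absolute value
by $2M\int s\,d\Lambda_0=2MP(\Delta=1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
If $M/\sqrt N\to\infty$, choose $\omega\to\infty$ with
$\omega\le\min(M/\sqrt N,\log N)$ for large $N$. Theorems~\ref{thm:eff}
and~\ref{thm:exact} for the sparse scheme then give an exact and efficient
pivot.

Conversely, let $Z$ be exact and efficient, and take $\beta_0=0$. The test that
rejects when the first coordinate of $Z(0)$ is positive has size exactly $1/2$.
Let $X$ be uniform on $\{0,1\}^r$, let $C=1$, and let the baseline hazard be a
constant $\lambda\in(0,1)$. Then $P(\Delta=1)=1-e^{-\lambda}$ and
$\cI=(1-e^{-\lambda})I_r/4$.

The vectors $Z(0)$ and $N^{-1/2}\sum_i\dot\ell(O_i)$ are jointly asymptotically
normal with cross-covariance $\cI^{1/2}$, because
$E(\dot\ell\ell^{*\T})=\cI$. The second vector is bounded in $L^2$. Therefore
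\[
 N^{-1/2}\frac{\partial\Pi}{\partial\beta_1}(0)
 =E\Bigl[1\{Z_1(0)>0\}\,N^{-1/2}\sum_i\dot\ell_1(O_i)\Bigr]
 \longrightarrow\frac{(1-e^{-\lambda})^{1/2}}{2\sqrt{2\pi}} .
\]
By Theorem~\ref{thm:lower},
$\liminf M/\sqrt N\ge\{32\pi(1-e^{-\lambda})\}^{-1/2}$. Letting $\lambda\to0$
completes the proof.
\end{proof}

\section{Proof of the privacy guarantee}

\begin{proof}[Proof of Theorem~\ref{thm:private}]
Replacements are independent across reports. After \eqref{eq:debias} is
applied, each summand has the original summand as its conditional expectation
given the original reports. Its uniform bound grows by a factor of at most
$3^2$. So $\mu$ is unchanged for a given pilot, \eqref{eq:kappa} holds with the
enlarged $C_0$, and the proof of Theorem~\ref{thm:exact}(a) applies unchanged.

A fraction $O_p(1/\omega)$ of the pilot is replaced. This does not affect the
limits of $\check\beta$ and $A$. It changes the $O_p(n_0^{-1/2})$ errors in
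\eqref{eq:pilot} to $O_p(1/\omega)$, which is still $o_p(\omega^{-1/2})$. Hence
Lemma~\ref{lem:pilot} remains valid.

The change in each summand has mean zero and second moment
$O(\us^{-2}/\omega)=o(1)$ in $\mathbb H$. Summands with no report in common are
independent. Each summand of $U_l$ shares a report with $O(m)$ others, and
those of $U_l^=$ share none with each other. So the change in $\xi_l$ has
second moment $o(1/B)$, and Lemma~\ref{lem:block} remains valid. The proofs of
Theorems~\ref{thm:eff} and~\ref{thm:exact}(b) use nothing further. The bound on
the multi-indices also holds under $q_0$.

For privacy, note that the law of $\nu$ given any record is at most $e^r$ times
the Poisson law. The finitely valued part of a report takes $O(\omega^{2r+2})$
values. Hence, for all data, the law of a randomized report lies between
$q_0/\omega$ and $C\omega^{2r+2}q_0$. Its likelihood ratio between any two
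inputs is at most $e^{\varepsilon_0}=C\omega^{2r+3}$.

We use the following consequence of Theorem~3.1 of \citet{fmt}. If $n$ such
reports are listed in uniformly random order and
$e^{\varepsilon_0}\le n/\{16\log(2/\delta)\}$, then the list is
$(\varepsilon,\delta)$-differentially private with
$\varepsilon\le C\{e^{\varepsilon_0}\log(4/\delta)/n\}^{1/2}$. A frequency table
is a function of this list. For large $N$, each table that is reported contains
$n\ge N/\omega$ reports. The two tables are independent given the data, and one
record affects a single report in one of them. Taking $\delta=N^{-2}$ gives
$\varepsilon_N=O\{\omega^{r+2}(\log N/N)^{1/2}\}$.
\end{proof}

\end{document}
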